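# Equivalence of Partially-Observed Discrete-Event Systems under Observational HyperLTL Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yin and Li specify observational properties of partially-observed discrete-event systems by HyperLTL formulae that compare states and observations without naming them. We ask when the Kripke structures of two plants satisfy the same such sentences with at most $k$ trace quantifiers. For $k=2$, the number used throughout that framework, we prove that the problem is 2-EXPSPACE-complete. For every fixed $k\ge 3$, it is undecidable, and more precisely $\Pi^0_1$-complete. With no bound on $k$, it is decidable again: the plants agree on all sentences exactly when their Kripke structures are related by a time-varying isomorphism, and deciding this is PSPACE-complete. The observation alphabet is part of the input. All three lower bounds hold for two plants that have no unobservable events and differ only in their observation masks.

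**Index Terms.** Discrete-Event Systems, Partial Observation, HyperLTL, Logical Equivalence, Undecidability.

## I. Introduction

### A. Motivation

Diagnosability, detectability and opacity describe what an observer can learn about a discrete-event system (DES). Zhao, Yin and Li [1] proposed to verify all of them by HyperLTL model checking. They associate a Kripke structure $K_G$ with a plant $G$ and give nine sentences, each with two trace quantifiers. The sentences test predicates such as "faulty" and "secret", and they ask whether two traces have the same state or the same observation. They never mention an individual state or observation symbol, so each of them makes sense on every plant.

Such a language can also compare plants. Suppose that a model is replaced, or that its sensors are rewired. This raises two questions.

- Can we decide whether some two-trace sentence of the framework notices the change?
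- What happens when sentences may quantify over more traces?

### B. Related Works

The equivalence induced by a logic is a classical object of study [3]. For HyperLTL [2] over a common set of named propositions, it is trace equivalence [4], and one quantifier suffices to separate inequivalent finite structures. The number of quantifiers starts to matter when names are replaced by comparisons, as in [1]. In the DES literature, relations between plants have been designed to preserve particular properties, for instance the opacity-preserving simulations of [5]. We know of no earlier study of the equivalences considered here.

In first-order logic, separation with a given number of quantifiers is characterized by the multi-structural games of [7], [8]. On explicitly given finite structures, the winner can be determined in NEXPTIME [9]. Our quantifiers range over the runs of a plant, of which there are usually infinitely many. This is closer to automatic structures, for which even isomorphism is undecidable [10]. There is a precedent for an equivalence being easier than its approximations: Kanellakis and Smolka [6] showed that observation equivalence of finite processes is decidable in polynomial time, while its finite approximations are PSPACE-complete.

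Our proofs borrow three techniques: the parity gadget of Cai, Fürer and Immerman [11], Stockmeyer's nested counters [12] (see [13] for their use on automatic structures), and the residue arithmetic that Göller and Lohrey [14] applied to one-counter processes.

### C. Our Results and Contributions

Write $G\equiv_k G'$ if $K_G$ and $K_{G'}$ satisfy the same sentences of the above kind with at most $k$ trace quantifiers. For explicitly given plants with arbitrary finite observation alphabets, we determine the complexity for every $k$.

| Trace quantifiers | Deciding $G\equiv_k G'$ | Reference |
|---|---|---|
| $k=1$ | PSPACE-complete | classical, Remark 1 |
| $k=2$ | 2-EXPSPACE-complete | Theorem 2 |
| each fixed $k\ge3$ | $\Pi^0_1$-complete | Theorem 3 |
| unbounded | PSPACE-complete | Theorems 4 and 5 |

The undecidability comes from the prenex form of HyperLTL. Comparing two plants means quantifying over all possible quantifier-free parts of a sentence. For the prefix $\exists\forall$, each witness for the first quantifier has a strongest such part on every finite horizon. For $\exists\forall\exists$, there need not be one, and the choice of the quantifier-free part can encode a tiling. Most of the work consists in building plants that no other use of the $k$ quantifiers can separate.

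### D. Organization

Section II defines the equivalences. Section III gives the construction behind Theorems 2 and 3. Sections IV, V and VI treat two, at least three, and unboundedly many traces. Section VII concludes.

## II. Preliminaries

### A. System Model

A *plant* consists of a finite automaton $G=(X,\Sigma,\delta,X_0)$ with a partial transition function and $X_0\neq\emptyset$, a mask $M:\Sigma\to\mathcal O\cup\{\epsilon\}$, and sets $X_F,X_S\subseteq X$ of fault and secret states. The mask extends to strings letter by letter. As in [1], every state has an outgoing transition and no cycle is unobservable.

### B. Kripke Structure

The structure $K_G$ of [1] has as states pairs $(x,o)\in X\times(\mathcal O\cup\{\epsilon\})$. The pair $(x,\epsilon)$ is initial if an unobservable string leads from $X_0$ to $x$. There is a transition from $(x,o)$ to $(x',o')$ if $o'\in\mathcal O$ and some string $s$ with $M(s)=o'$ leads from $x$ to $x'$.

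A *run* is an infinite path from an initial state, and a *finite run* is a nonempty prefix of one. Every state of $K_G$ has a successor. We identify traces with runs, since the labels in [1] determine the states.

### C. Observational Formulae

**Definition 1 (Observational Formulae).** An *observational formula* is a prefix of quantifiers $\exists\pi$ and $\forall\pi$, followed by an LTL formula, the *matrix*, over the atoms

$$X_0^\pi,\qquad F^\pi,\qquad S^\pi,\qquad x^\pi=x^{\pi'},\qquad o^\pi=o^{\pi'}.$$

The quantifiers range over the runs of $K_G$, which are read synchronously. The first three atoms say that the current plant state of $\pi$ lies in $X_0$, $X_F$ or $X_S$. The last two compare the first and the second components of the current states of $\pi$ and $\pi'$.

All formulae below are observational. On a given plant, they abbreviate ordinary HyperLTL formulae, so model checking is decidable [2].

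**Definition 2 ($k$-Trace Equivalence).** We write $G\equiv_kG'$ if $G$ and $G'$ satisfy the same sentences with at most $k$ quantifiers, and $G\equiv_\infty G'$ if this holds for all $k$.

Seven of the nine sentences in [1] are evaluated on $K_G$, so $\equiv_2$ preserves them. The other two concern current-state and infinite-step opacity and use a modified structure. These two properties are also preserved by $\equiv_2$. Indeed, infinite-step opacity says that

$$\forall\pi_1.\exists\pi_2.\Big[\bigwedge_{i\le j}\bigcirc^i(o^{\pi_1}=o^{\pi_2})\wedge\bigcirc^t\neg S^{\pi_2}\Big]$$

holds for all $t\le j$, and current-state opacity says so for all $t=j$.

The *pattern* of a tuple of runs is the word that lists, for each instant, the atoms true at that instant. The truth of a matrix depends only on the pattern. Conversely, any condition on a prefix of fixed length of the pattern is expressed by a matrix.

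## III. Test Families in Partially-Observed DES

### A. Block Graphs

It is convenient to have several observation comparisons in each step.

**Definition 3 (Block Graph).** A *block graph* is a finite directed graph whose nodes are called *blocks*. Every block has a successor and a color, and at least one block is initial. There is a finite set of *slots*, and in each slot a block either emits a symbol or is silent. Two blocks *agree* in a slot if they are the same block or emit the same symbol there.

A *path* is an infinite path from an initial block, with positions $0,1,\dots$. The pattern of a tuple of paths records, at each position, the colors, the equalities between blocks, and the agreements in each slot.

**Lemma 1.** A block graph can be converted in polynomial time into a plant without unobservable events whose runs correspond bijectively to its paths. The patterns of corresponding tuples determine each other, by a rule that depends only on the sets of colors and slots. Changing emitted symbols changes only the mask.

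*Proof.* Number the colors and the slots by elements of $\{1,\dots,n\}$, treating unused slot numbers as silent. Take an initial state $x_0$ and, for each block $b$, a chain $(b,1)\to\dots\to(b,n)$. Add $x_0\to(b,1)$ for initial $b$, and $(b,n)\to(b',1)$ for each edge $b\to b'$. Give each transition its own event.

An event entering $(b,i)$ is observed as the symbol of $b$ in slot $i$, or as a fresh symbol private to $b$ if $b$ is silent there. The state $(b,i)$ is secret iff $b$ has color $i$, and $X_F=\emptyset$. At instant $tn+i$, the atoms then tell which blocks at position $t$ have color $i$, which are equal, and which agree in slot $i$. ∎

We identify a block graph with its plant. In the constructions, blocks are silent and have distinct colors unless stated otherwise.

*Remark 1.* By König's lemma, $G\equiv_1G'$ says that the two plants have the same finite sequences of predicate values. This is an instance of language equivalence of nondeterministic finite automata (NFAs), which is PSPACE-complete [12]. Conversely, a trim NFA with nonempty language gives a block graph: take a start block, the transitions colored by their letters, and a sink that can be entered on acceptance. Hence $\equiv_1$ is PSPACE-complete.

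### B. Test Families

**Definition 4 (Test Family).** A *test family* over alphabets $A,B,C$ is a pair of NFAs over $A\times B\times C$, indexed by a *mode* $\mu\in\{0,1\}$. For $N\ge1$, $w\in A^N$ and $v\in B^N$, let $R_\mu(w,v)$ be the set of $u\in C^N$ such that automaton $\mu$ accepts $(w,v,u)$. For $U\subseteq C^N$ and $\mathsf Q,\mathsf Q'\in\{\exists,\forall\}$, let $\Phi_\mu^{\mathsf{QQ}'}(N,U)$ be the statement

$$\exists w\in A^N\ \ \mathsf Q v\in B^N\ \ \mathsf Q'u\in R_\mu(w,v):\ u\in U.$$

The family is *balanced* if $\Phi_0^{\mathsf{QQ}'}(N,U)\Leftrightarrow\Phi_1^{\mathsf{QQ}'}(N,U)$ for all $N,U,\mathsf Q,\mathsf Q'$. It is *total* if for all $\mu$, $N$ and $w\in A^N$ there is a $v$ with $R_\mu(w,v)=C^N$.

**Theorem 1 (Plants for a Test Family).** Fix $k\ge2$. Consider a test family that has $|B|=1$ if $k=2$, and is total if $k\ge3$. One can construct in polynomial time plants $G_0,G_1$ without unobservable events, differing only in the mask of at most $2^{k+1}$ events, such that:

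1. If the family is balanced, then $G_0\equiv_kG_1$.
2. If $k=2$, then for all $N,U$ there is an $\exists\forall$ sentence that, for $m=0,1$, holds in $G_m$ iff $\Phi_m^{\forall\forall}(N,U)$.
3. If $k\ge3$, then for all $N,U$ there is a $\forall^{k-3}\exists\forall\exists$ sentence that, for $m=0,1$, holds in $G_m$ iff $\Phi_m^{\forall\exists}(N,U)$.

The idea is to let three sorts of paths carry $w$, $v$ and $u$, with only $u$ visible in the colors. There are two obstacles. A sentence may choose the paths in an unintended order, and a parity gadget will make this useless. It may also compare two paths of the third sort in order to inspect the automaton, and additional "free" blocks will make this uninformative.

### C. Construction of the Plants

Let $r=1$ if $k=2$, and $r=2$ otherwise. Take a vertex $\mathsf x$ and disjoint sets $D,H_0,H_1,H_2$ of further vertices, with

$$|D|=k-r-1,\qquad |H_0|=r+1,\qquad |H_1|=|H_2|=r.$$

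Let $\Gamma$ be the undirected graph formed by the three $k$-cliques

$$D\cup H_0,\qquad D\cup\{\mathsf x\}\cup H_1,\qquad D\cup\{\mathsf x\}\cup H_2.$$

Using fresh symbols, put $\hat A=A\cup\{0,1,\dashv\}$ and $\hat C=C\cup\{\triangleright,\triangleleft\}$. Let $\mathcal A$ be a complete NFA over $\hat A\times B\times\hat C$, with one initial state, that accepts exactly the triples

$$(\mu\,w{\dashv},\ \ b\,v\,b',\ \ {\triangleright}u{\triangleleft})\qquad\text{with } u\in R_\mu(w,v)\text{ and } b,b'\in B.\tag{1}$$

Add an unreachable accepting state $\top$ with a loop on every letter.

The slots of the block graph $G_m$ are the edges of $\Gamma$ and the numbers $1,2,3,4$. There is one sink block, with a self-loop. Every path has a *sort*, visible from its first color. Sums of bits are taken modulo 2.

**Sort $s$, for a vertex $s\ne\mathsf x$ of $\Gamma$.** Let $\beta$ assign a bit to each edge at $s$, and let $|\beta|$ be the sum of these bits. If $|\beta|=0$, there is an initial block $(s,\beta)$ of color $s$. It emits $\beta(e)$ in slot $e$ for each edge $e$ at $s$, and is followed by the sink.

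**Sort $\mathsf x$.** The initial blocks $(\mathsf x,\beta)$ are defined in the same way, but $|\beta|$ is arbitrary. Such a block also emits the *mode* $\mu=m+|\beta|$ in slot 1. It is followed by an arbitrary nonempty sequence of blocks $(\mathsf x,a)$ with $a\in A$, which share one color. The letters $a$ form the *word* of the path. If the word is finite, the block $(\mathsf x,\dashv)$ and the sink follow. For $a\in A\cup\{\dashv\}$, the block $(\mathsf x,a)$ emits $a$ in slot 1.

**Sort $\mathsf y$, present only if $k\ge3$.** These paths are all infinite sequences of blocks $(\mathsf y,b)$ with $b\in B$. The blocks share one color. Each emits $b$ in slot 2, and the symbol $1$ in slots 3 and 4.

**Sort $\mathsf z$.** Consider the tuples $(q,a,b,c,\kappa,\nu,q')$ consisting of

- an entry state $q$ and an exit state $q'$ of $\mathcal A$;
- two *claims* $a\in\hat A\cup\{\#\}$ and $b\in B\cup\{\#\}$;
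- a color $c\in\hat C$, a *marker* $\kappa\in\{0,3,4\}$, and a spare bit $\nu$.

We require $q'$ to be accepting if $c=\triangleleft$. For $k=2$, we also require $b\in B$ and $\kappa=0$. A tuple is *free* if $a=\#$, $b=\#$ or $\kappa\neq0$. It is a $\mathsf z$-block if it is free or $\mathcal A$ has a transition from $q$ to $q'$ on $(a,b,c)$.

A $\mathsf z$-block emits $a$ in slot 1, $b$ in slot 2, and the symbol $1$ in slot $\kappa$ if $\kappa\ne0$. It is initial if $q$ is. If $c=\triangleleft$, its only successor is the sink. Otherwise, its successors are the $\mathsf z$-blocks with entry state $q'$. The *length* of a path of sort $\mathsf z$ is its number of $\mathsf z$-blocks.

The construction is polynomial for fixed $k$. Only the modes depend on $m$. There are $2^{k+r-1}$ blocks $(\mathsf x,\beta)$, and each accounts for one event on which the masks differ.

Let $\xi$ have sort $\mathsf x$, mode $\mu$ and word $w\in A^N$. Let $\eta$ have sort $\mathsf y$ and carry $v$ at positions $1,\dots,N$. A path of sort $\mathsf z$ is *exact* for $\xi,\eta$ if it has length $N+2$ and, at each of the positions $0,\dots,N+1$, it

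- agrees with $\xi$ in slot 1;
- agrees with $\eta$ in slot 2 and disagrees with $\eta$ in slots 3 and 4.

For $k=2$, we omit $\eta$, and $v$ is the only word in $B^N$. Exactness is a condition on the pattern. An exact path has no free block, so it follows an accepting run of $\mathcal A$. By (1), the color words of the exact paths are precisely the words ${\triangleright}u{\triangleleft}$ with $u\in R_\mu(w,v)$.

### D. Correctness of the Construction

Call a tuple of paths *regular* if their sorts are distinct elements of $D$. The first lemma shows that a sentence gains nothing unless it chooses all sorts of $D$ first, and $\mathsf x$ next.

**Lemma 2.** Let $\bar d$ be a regular tuple of length $i$, and let $D'\subseteq D$ be the set of sorts it does not use. Let $\pi$ have sort $s\notin D'$, with $s\neq\mathsf x$ if $D'=\emptyset$. For each $m$, there is a path $\pi'$ such that $(\bar d,\pi)$ in $G_m$ and $(\bar d,\pi')$ in $G_{1-m}$ satisfy the same formulae with $k-i-1$ quantifiers.

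*Proof.* Say that a set $W$ of edges of $\Gamma$ *leads to* a vertex $h$ if its set of odd-degree vertices is the symmetric difference of $\{\mathsf x\}$ and $\{h\}$. Let $\sigma_W$ flip the bits $\beta(e)$, $e\in W$, in the first block of a path. It fixes paths of sorts $\mathsf y$ and $\mathsf z$.

If $W$ leads to $h$, then $\sigma_W$ is an involution on the paths of sort other than $h$, and it carries their patterns in $G_m$ to the same patterns in $G_{1-m}$. Indeed, all bits in a slot $e\in W$ are flipped together. Moreover, if $h\ne\mathsf x$, then each mode is unchanged, because both $m$ and $|\beta|$ change.

We claim the following. Suppose that $W$ leads to $h$, that $h$ lies in a clique $Z$ with $|Z|>j$, and that no path of a tuple $\bar a$ has its sort in $Z$. Then $\bar a$ in $G_m$ and $\sigma_W(\bar a)$ in $G_{1-m}$ satisfy the same formulae with $j$ quantifiers.

The case $j=0$ has just been shown. For $j\ge1$, by negation and symmetry it suffices to transfer a witness for a leading existential quantifier. Let the witness have sort $s'$, and choose $h'\in Z\setminus\{s'\}$. If $h'\ne h$, toggle the edge $hh'$ in $W$. The resulting set leads to $h'$ and acts on $\bar a$ as before. The induction hypothesis, with the clique $Z\setminus\{s'\}$, now proves the claim.

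We apply the claim to $(\bar d,\pi)$. If $s\ne\mathsf x$, choose $l\in\{1,2\}$ with $s\notin H_l$, and take $W=\emptyset$ and $Z=D'\cup\{\mathsf x\}\cup H_l$. If $s=\mathsf x$, choose $h\in D'$, and take $W=\{\mathsf xh\}$ and $Z=D'\cup H_0$. In both cases, $|Z|=k-i$ and $\sigma_W$ fixes $\bar d$. ∎

Now fix a regular tuple $\bar d$ of length $|D|$, a block $(\mathsf x,\beta)$, and $N\in\{1,2,\dots,\infty\}$. A *situation* is a pair $(m,\xi)$ in which $\xi$ starts with $(\mathsf x,\beta)$ and has a word of length $N$. Let $\operatorname{Ext}_m(\bar a)$ be the set of patterns in $G_m$ of the extensions of $\bar a$ by one path.

**Lemma 3.**

(a) There are a set of patterns $\mathcal P$ and patterns $e_u$ such that, for every situation $(m,\xi)$ and every $\eta$ of sort $\mathsf y$,

$$\operatorname{Ext}_m(\bar d,\xi,\eta)=\mathcal P\cup\{e_u:u\in R_\mu(w,v)\}.$$

Here $\mu,w,v$ are read from $\xi,\eta$ as above. The second set is empty if $N=\infty$, and $\eta$ is omitted if $k=2$.

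(b) Let $k\ge3$. For any situations $(m,\xi)$ and $(m',\xi')$, and any $\pi$ not of sort $\mathsf y$, there is a $\pi'$ of the same sort with $\operatorname{Ext}_m(\bar d,\xi,\pi)=\operatorname{Ext}_{m'}(\bar d,\xi',\pi')$.

*Proof.* We use two devices.

*Renaming.* For each position $t$, take permutations $f_t$ of $\hat A\cup\{\#\}$ and $g_t$ of $B\cup\{\#\}$ that fix $\#$. Let $f_0$ add $m+m'$ to the modes and fix everything else. For $t\ge1$, let $f_t$ move only letters of $A$. Apply $f_t$ to the letters of paths of sort $\mathsf x$, apply $g_t$ to those of sort $\mathsf y$, and keep all blocks $(s,\beta')$. On paths not of sort $\mathsf z$, this is a pattern-preserving bijection from $G_m$ to $G_{m'}$. It fixes $\bar d$ and transforms the symbols in slots 1 and 2 by $f_t$ and $g_t$. We choose $f$ so that $\xi$ is sent to $\xi'$.

*Completion.* Suppose that the claims, colors and markers of a prospective path of sort $\mathsf z$ are given, with $\triangleleft$ occurring exactly at its last position, if there is one. Follow any run of the complete automaton $\mathcal A$ up to the first free position, and use $\top$ from the exit of that position onward. This gives a path whenever the length is infinite or some position is free.

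(a) For an exact path with color word ${\triangleright}u{\triangleleft}$, the pattern of the extended tuple depends only on $u$. Call it $e_u$. It remains to realize every other pattern over $(m,\xi,\eta)$ also over an arbitrary $(m',\xi',\eta')$. For a path not of sort $\mathsf z$, use a renaming that also sends $\eta$ to $\eta'$.

Let $\zeta$ have sort $\mathsf z$ and not be exact. Give $\zeta'$ the same length, colors and markers. Its first claim is the symbol of $\xi'$ wherever $\zeta$ agrees with $\xi$ in slot 1, and is $\#$ elsewhere. If $k\ge3$, define its second claim from $\eta'$ in the same way. These choices give the required pattern.

Completion applies unless $\zeta'$ has finite length and no free position. In that case, $\zeta$ has only zero markers, and its claims agree with $\xi$ and $\eta$ throughout. Thus it follows an accepting run. Its first claims end with $\dashv$, so they form the entire sequence emitted by $\xi$ in slot 1. Then $\zeta$ is exact, contrary to assumption.

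(b) If $\pi$ is not of sort $\mathsf z$, let $g$ be the identity and let $\pi'$ be the renamed path. Otherwise, we choose $g$ and $\pi'$ so that $\pi'$ has the length, colors and markers of $\pi$, and the renamed claims. If $\pi$ has infinite length or a free block, use the identity for $g$ and apply completion. If not, $\pi$ follows an accepting run on a triple of the form (1), with words $\tilde w,\tilde v,u$. The map $f$ sends its first component to some $\mu'w'{\dashv}$. By totality, there is a $v'$ with $u\in R_{\mu'}(w',v')$. Let $g$ send $\tilde v$ to $v'$, and let $\pi'$ follow an accepting run on the renamed triple.

The relation between the two tuples is symmetric under inverting $f$ and $g$, so one inclusion suffices. A further path not of sort $\mathsf z$ is matched by renaming it. Let the further path $\zeta$ have sort $\mathsf z$. We build $\zeta'$ with the same length and colors, and the renamed claims.

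Call a position *shared* if $\zeta$ and $\pi$ have the same $\mathsf z$-block there. At shared positions, $\zeta'$ takes the block of $\pi'$. At every other position within the length of $\zeta$, proceed as follows.

- If $\zeta$ and $\pi$ have the same nonzero marker, keep it. Otherwise, take a marker in $\{3,4\}$ different from that of $\pi$, if $\pi$ has one.
- Take a spare bit different from that of $\pi'$, if $\pi'$ has one.

These blocks are free, so their states can be chosen to fit. Use the initial state at the start, the states of $\pi'$ on both sides of each shared position, and $\top$ everywhere else. A last block is either shared or has exit state $\top$. Hence $\zeta'$ is a path.

Agreements in slots 1 and 2 are preserved by the renaming. Equalities with $\pi$ are preserved by the spare bits, and agreements with $\pi$ in slots 3 and 4 by the markers. No other path of the tuple emits in slots 3 and 4, since none has sort $\mathsf y$. The patterns therefore coincide. ∎

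*Proof of Theorem 1.* **Statement 1.** We show by downward induction on $i$ that every regular tuple $\bar d$ of length $i$ satisfies the same formulae with $k-i$ quantifiers in $G_0$ and $G_1$. The case $i=0$ is the assertion, since shorter prefixes can be padded with unused quantifiers.

By negation, it suffices to transfer a witness for $\exists\pi.\varphi$ from $G_m$ to $G_{1-m}$. If the witness extends $\bar d$ to a regular tuple, use the induction hypothesis. Otherwise, Lemma 2 applies, except when $i=|D|$ and the witness is a path $\xi$ of sort $\mathsf x$.

In that case, $\varphi$ has $r$ quantifiers. Fix the $\beta$ and $N$ of $\xi$, and regard the truth value of $\varphi$ as a function of the situation. Suppose first that $k\ge3$ and $\varphi=\mathsf Q\pi_1.\mathsf Q'\pi_2.\psi$. Put $U=\{u:e_u\text{ satisfies }\psi\}$.

By Lemma 3(b), the paths $\pi_1$ not of sort $\mathsf y$ contribute a constant disjunct or conjunct. For $\pi_1$ of sort $\mathsf y$, Lemma 3(a) shows that the patterns in $\mathcal P$ contribute a constant disjunct or conjunct to the inner quantifier. Hence the truth value of $\varphi$ is either constant over all situations, or equal in all situations to

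$$\mathsf Qv\in B^N\ \ \mathsf Q'u\in R_\mu(w,v):\ u\in U.$$

For $k=2$, the same conclusion follows from Lemma 3(a) alone. If $\xi$ has mode $\mu$, then the situations in $G_{1-m}$ have mode $1-\mu$ and an arbitrary word of length $N$. Since the family is balanced, one of them satisfies $\varphi$.

**Statement 3.** Call paths with distinct sorts in $D\cup\{\mathsf x\}$ *coherent* if any two of them agree at position 0 in the slot of the edge joining their sorts. Suppose that a path is given for each vertex outside $H_l$ that is adjacent to $H_l$. The *flux into $H_l$* is the sum of the bits these paths carry on edges to $H_l$.

Now choose any path for each vertex of $H_l$. Their bit sums are zero, so the flux is the parity of the number of edges meeting $H_l$ whose two ends disagree. It can therefore be read from the pattern.

Consider the sentence $(\forall\pi_d)_{d\in D}\,\exists\pi_1\forall\pi_2\exists\pi_3.\psi$. The matrix says that, if each $\pi_d$ has sort $d$ and these paths are coherent, then one of the following holds.

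- (A) The path $\pi_1$ has the first sort in $H_0$. If $\pi_2$ has the second, then $\pi_3$ has the third and the flux into $H_0$ is 1.
- (B) The path $\pi_1$ has sort $\mathsf x$, is coherent with the $\pi_d$, and has a word of length $N$. For $l=1,2$, if $\pi_2$ has the first sort in $H_l$, then $\pi_3$ has the second and the flux into $H_l$ is 0. If $\pi_2$ has sort $\mathsf y$, then $\pi_3$ is exact and has its color word in ${\triangleright}U{\triangleleft}$.

This condition concerns only positions $0,\dots,N+1$, so a matrix expresses it.

For coherent paths $\pi_d$ with flux 1 into $H_0$, alternative (A) provides a witness $\pi_1$. For flux 0, which occurs when all bits are zero, a witness must use (B). It must then be coherent with the $\pi_d$ and make the other two fluxes zero. Such paths exist with every word $w\in A^N$, since the bits of $\mathsf x$ on edges to $H_1$ and $H_2$ are unrestricted.

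For such a path, add up all bits carried by the sorts in $D\cup\{\mathsf x\}$. The internal edges cancel by coherence, and the remaining edges give the three fluxes. Thus $|\beta|=0$ and the mode is $m$. The last clause of (B) now shows that the sentence holds in $G_m$ iff $\Phi^{\forall\exists}_m(N,U)$.

**Statement 2.** Here $D=\emptyset$. Use $\exists\pi_1\forall\pi_2.\psi$, where $\psi$ says three things: $\pi_1$ has sort $\mathsf x$ and a word of length $N$; if $\pi_2$ has its sort in $H_1$ or $H_2$, the corresponding flux is 0; and if $\pi_2$ is exact, its color word is in ${\triangleright}U{\triangleleft}$. The mode is again forced to be $m$, and the sentence expresses $\Phi_m^{\forall\forall}(N,U)$. ∎

## IV. Two-Trace Equivalence in HyperLTL

**Theorem 2 (Two Traces).** Deciding $G\equiv_2G'$ is 2-EXPSPACE-complete. Hardness holds for plants without unobservable events that differ only in their masks.

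The reason is that comparing all $\exists\forall$ sentences amounts to a single $\forall\exists\forall\exists$ condition on runs. We prove the upper bound for every fixed prefix with at most one alternation.

### A. Upper Bound

Fix $a,b\ge0$. For an $a$-tuple $\bar\rho$ of finite or infinite runs of one plant, all of the same length, let $T(\bar\rho)$ be the set of patterns of its extensions by $b$ runs of that length. If $a=0$, the length is regarded as part of the tuple.

**Lemma 4.** The following are equivalent, and can be decided in doubly exponential space.

1. Every $\exists^a\forall^b$ sentence true in $G$ is true in $G'$.
2. For every tuple $\bar\rho$ of finite runs of $G$, there is a tuple $\bar\rho'$ of $G'$ of the same length with $T(\bar\rho')\subseteq T(\bar\rho)$.
3. The same holds for infinite runs.

*Proof.* $(1\Rightarrow2)$ Let the matrix say that the pattern begins with a word in $T(\bar\rho)$. The resulting sentence holds in $G$. Truncate a witness in $G'$.

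$(2\Rightarrow3)$ Given an infinite $\bar\rho$, consider the finite tuples of $G'$ that satisfy 2 for the corresponding prefix of $\bar\rho$. They are closed under prefixes, since finite runs can be extended. König's lemma gives an infinite $\bar\rho'$ all of whose prefixes are among them. Every prefix of a pattern in $T(\bar\rho')$ is then realized over $\bar\rho$. By König's lemma again, the whole pattern lies in $T(\bar\rho)$.

$(3\Rightarrow1)$ If $\bar\rho$ is a witness in $G$, then $\bar\rho'$ is one in $G'$.

To decide 2, construct an NFA that reads $(\bar\rho,\bar\rho')$ and guesses $b$ runs of $G'$. It maintains the set of $b$-tuples of states of $K_G$ that can be reached while producing the same pattern over $\bar\rho$, and it accepts when this set is empty. It has exponential size and recognizes $T(\bar\rho')\not\subseteq T(\bar\rho)$.

Complement it, restrict $\bar\rho'$ to runs, and project $\bar\rho'$ away. The result is an NFA of doubly exponential size, and 2 says that it accepts all tuples of finite runs of $G$. Inclusion of NFA languages is decidable in space polynomial in the automata. ∎

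**Example 1.** Let $L_n$ have one state and $n$ self-loops with distinct observations, and let $X_F=X_S=\emptyset$. For $n\ge2$, a second run can agree or disagree with a given run at will after instant 0. Hence $L_2\equiv_2L_3$. However, only $L_3$ has three runs with pairwise different first observations, so $L_2\not\equiv_3L_3$.

### B. Lower Bound

The next lemma is a counter construction in the style of [12], [13]. We prove it in the equal-length form that we need.

**Lemma 5.** Given an NFA for a language $L$ over $\Lambda_1\times\Lambda_2\times\Lambda_3$, it is 2-EXPSPACE-hard to decide whether

$$\forall N\ge1\ \ \forall\alpha_1\in\Lambda_1^N\ \ \exists\alpha_2\in\Lambda_2^N\ \ \forall\alpha_3\in\Lambda_3^N:\ (\alpha_1,\alpha_2,\alpha_3)\in L.\tag{2}$$

*Proof.* Fix a deterministic one-tape machine that uses fewer than $2^{2^n}$ tape squares, where $n$ is polynomial in the input length. Let $K\ge2^n$ be the product of the first $n$ primes.

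The word $\alpha_1$, with positions numbered from 0, is divided into cells by marks on their first positions. Each cell carries a configuration symbol, that is, a tape symbol possibly paired with a machine state. Each position carries a bit. The bits of a cell, least significant first, form its address. A row begins at each cell with address 0. The word encodes an accepting computation, with one configuration in each row of $2^K$ cells, iff the following hold for all positions $i,j$.

1. The word length is divisible by $K$. Either $i$ is marked and $K\mid i$, or $i$ is unmarked and $K\nmid i$.
2. The first address consists of zeros and the last of ones. The first row holds the initial configuration, and some cell holds the accepting state.
3. If $j$ lies in the cell after that of $i$, then either $i\not\equiv j\pmod K$, or the bits at $i$ and $j$ differ precisely when all earlier bits in the cell of $i$ are 1.
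4. If $j$ lies in the row after that of $i$, then either the symbol of the cell of $j$ is the one dictated by the cell of $i$ and its neighbors, or the two cells contain positions $i'\equiv j'\pmod K$, one in each, with different bits.

Let $\alpha_2$ mark $i$ and $j$. Let $\alpha_3$ mark $i'$ and $j'$, and name in its first letter two of the $n$ primes, as witnesses for $K\nmid i$ and $i\not\equiv j\pmod K$. The conditions become a positive Boolean combination $\chi$ of a fixed number of tests. Each test is either decided by a deterministic automaton of polynomial size or is a congruence modulo $K$. The failure of such a congruence is recognized by a polynomial-size NFA that guesses a prime. Hence $\neg\chi$ has an NFA of polynomial size.

Let $L$ consist of the triples in which $\alpha_2$ is a valid marking and either $\alpha_3$ is invalid or $\chi$ fails. Then (2) fails iff the machine accepts. Since 2-EXPSPACE is closed under complement, the lemma follows. ∎

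*Proof of Theorem 2.* Up to negation and unused quantifiers, the relevant prefixes are $\exists\forall$ and $\forall\forall$. Lemma 4, applied in both directions, gives the upper bound.

For hardness, take $L$ as in Lemma 5. Let $B$ be a singleton, which we omit from the notation. Put $C=\Lambda_1\times\Lambda_2\times\Lambda_3$ and $A=\Lambda_1\times\Lambda_2\times\{0,1\}$. For $w=(\alpha_1,\alpha_2,\gamma)\in A^N$, define

$$R_\mu(w)=\begin{cases}L\cap\big(\{\alpha_1\}\times\Lambda_2^N\times\Lambda_3^N\big)&\text{if }\mu=0\text{ and }\gamma\text{ begins with }1,\\ \{\alpha_1\}\times\{\alpha_2\}\times\Lambda_3^N&\text{otherwise.}\end{cases}$$

This test family has polynomial size. In both modes, the sets $R_\mu(w)$ cover $C^N$. Thus the statements with $\mathsf Q'=\exists$ do not depend on $\mu$.

The statements with $\mathsf Q'=\forall$ say that $U$ contains some $R_\mu(w)$. All sets of the second kind occur in both modes. Hence these statements are independent of $\mu$ for all $N,U$ iff every set of the first kind contains one of the second kind. This is (2). By Theorem 1, $G_0\equiv_2G_1$ iff (2) holds. ∎

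## V. Equivalence with Three or More Traces in HyperLTL

We use the following theorem of Gurevich and Koryakov [15]. Given a finite set $\Theta$ of tiles with horizontal and vertical compatibility relations, it is $\Sigma^0_1$-complete to decide whether some torus $\mathbb Z_N\times\mathbb Z_N$ can be tiled.

**Theorem 3 (Three or More Traces).** For every fixed $k\ge3$, deciding $G\equiv_kG'$ is $\Pi^0_1$-complete. So is deciding agreement on all $\exists\forall\exists$ sentences. Hardness holds for plants without unobservable events that differ only in the mask of at most $2^{k+1}$ events, with $k=3$ in the second statement.

In the reduction, the matrix selects a set of tile placements. One plant evaluates the sentence as "the set contains a conflict". The other evaluates it as "the set contains a conflict or covers the torus". The two answers differ exactly when the set is conflict-free and covers the torus.

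*Proof.* Inequivalence is recursively enumerable, since one can enumerate the sentences and model check them.

For hardness, let $I$ be the set of triples consisting of a direction and an ordered pair of tiles that are incompatible in that direction. Adding a tile compatible with nothing, we may assume $I\ne\emptyset$. A *placement* is a triple $(i,j,\tau)\in\mathbb Z_N^2\times\Theta$. A cell $(i,j)$ and an element of $I$ with tiles $\tau,\tau'$ determine a *conflict* $(p_1,p_2)$. Here $p_1=(i,j,\tau)$, and $p_2$ is $(i+1,j,\tau')$ or $(i,j+1,\tau')$, according to the direction.

A word of length $N$ over $\{0,1\}^2\times J$ *codes* a triple $(i,j,\iota)\in\mathbb Z_N^2\times J$. The numbers $i$ and $j$ are the first positions carrying a 1 on the first and the second track, or 0 if there is none. The element $\iota$ is the third component of the first letter. We obtain $A$, $B$ and $C$ by taking $J=I\cup\{*\}$, $J=\{1,2,3\}$ and $J=\Theta$, respectively.

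Let $w$ code $(i,j,\iota)$ and let $v$ code $(i',j',b)$. In mode 1, read $*$ as a fixed element of $I$. Define $R_\mu(w,v)$ as follows.

- If $b=3$, it is $C^N$.
- If $b\ne3$ and $\iota\in I$, it is the set of codes of $p_b$, where $(p_1,p_2)$ is the conflict given by $(i,j)$ and $\iota$.
- If $b\neq3$ and $\iota=*$, it is the set of codes of all placements in the cell $(i',j')$.

Finite automata can test equality and succession modulo $N$ of the coded positions. So this is a computable test family, and it is total. Both modes contain a word for every conflict. The only difference is that mode 0 also has words with $\iota=*$. We examine the four pairs $\mathsf{QQ}'$.

*Cases $\exists\exists$ and $\forall\forall$.* Because of the choice $b=3$, the statements say $U\ne\emptyset$ and $U=C^N$, respectively, in both modes.

*Case $\exists\forall$.* If a word with $\iota=*$ is a witness, then $U$ contains all codes of all placements in some cell. Any conflict whose first placement lies in that cell is then a witness as well.

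*Case $\forall\exists$.* Let $V$ be the set of placements that have a code in $U$. A conflict is a witness iff both of its placements lie in $V$. In mode 0, a word with $\iota=*$ is a witness iff $V$ meets every cell. So the modes disagree iff $V$ meets every cell and contains no conflict. Every set of placements arises as such a $V$. Hence the modes disagree for some $U$ iff the torus of side $N$ can be tiled.

If no torus can be tiled, the family is balanced, and Theorem 1 gives $G_0\equiv_kG_1$. Otherwise, Theorem 1 gives a separating sentence with prefix $\forall^{k-3}\exists\forall\exists$. ∎

## VI. Full Equivalence in HyperLTL

### A. Time-Varying Isomorphisms

Let $Q_t$ and $Q'_t$ be the sets of states of $K_G$ and $K_{G'}$ that runs can occupy at instant $t$.

**Definition 5 (Time-Varying Isomorphism).** A *time-varying isomorphism* is a sequence of bijections $f_t:Q_t\to Q_t'$, $t\ge0$, such that:

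- each $f_t$ preserves the truth values of all atoms;
- for $q\in Q_t$ and $p\in Q_{t+1}$, there is a transition $q\to p$ iff there is a transition $f_t(q)\to f_{t+1}(p)$.

**Theorem 4 (Characterization of Full Equivalence).** The following are equivalent.

1. $G\equiv_\infty G'$.
2. $G$ and $G'$ satisfy the same sentences with only existential quantifiers.
3. There is a time-varying isomorphism from $K_G$ to $K_{G'}$.
4. There is a bijection between their sets of runs that preserves all patterns.

With enough quantifiers, a sentence can list every finite run of a given length. This is why alternation is no longer needed.

*Proof.* The implications $3\Rightarrow4\Rightarrow1\Rightarrow2$ are immediate.

$(2\Rightarrow3)$ Fix $N$, and let $\rho_1,\dots,\rho_j$ list the finite runs of $G$ with $N$ transitions. An existential sentence describes their pattern, so $G'$ has finite runs $\rho_1',\dots,\rho_j'$ with the same pattern. Equality of Kripke states is the conjunction of the two comparison atoms. The $\rho'_i$ are therefore distinct. By symmetry, they are all the finite runs of $G'$ of this length.

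For $t\le N$, the rule $f_t(\rho_i[t])=\rho_i'[t]$ now defines a bijection that preserves the atoms. Every transition between consecutive layers lies on a listed run, so transitions are preserved in both directions. We have obtained suitable $f_0,\dots,f_N$ for every $N$. König's lemma gives an infinite sequence. ∎

**Example 2.** Take two initial states, one observation symbol, and no fault or secret states. In $G$, each state has only a self-loop. In $G'$, each state has only a transition to the other. The plants are not isomorphic. Exchanging the two states at odd instants is a time-varying isomorphism, so $G\equiv_\infty G'$.

### B. Complexity

**Theorem 5 (Unboundedly Many Traces).** Deciding $G\equiv_\infty G'$ is PSPACE-complete. Hardness holds for plants without unobservable events that differ only in their masks.

For hardness, we use time as a counter. The blocks reachable at a position depend on its residues, and a choice made by an isomorphism propagates along a computation. We need the theorem of Chiu, Davida and Litow [16]: given the first $n$ primes and the residues of a number $t$ smaller than their product, any bit of $t$ can be computed deterministically in space $O(\log n)$. Its use for PSPACE-hardness follows [14].

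*Proof.* A triple $(Q_t,Q'_t,f_t)$ has polynomial size, and one can check in polynomial time whether it may be followed by another. A time-varying isomorphism exists iff the graph of these triples has a cycle reachable from an initial triple. Savitch's theorem gives membership in PSPACE.

*A hard problem.* A *residue program* has finitely many control states and a counter $t$. It starts in the configuration $(s_0,0)$ and has one halting state $s_{\rm acc}\ne s_0$. Every other state $s$ has one instruction. This is either "increment $t$ and go to $s'$" or "go to $\operatorname{next}(s,t\bmod p)$", where the modulus $p$ is given in unary.

Reachability of $s_{\rm acc}$ is PSPACE-hard. Given a prenex quantified Boolean formula with $n$ variables, read the $n$ bits of $t$, most significant first, as an assignment. Call true *decisive* for $\exists$, and false decisive for $\forall$. Repeat the following steps.

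1. Let $b$ be the value of the quantifier-free part under $t$, and set $j=n$.
2. While $j>0$ and either bit $j$ is 1 or $b$ is decisive for quantifier $j$, decrease $j$.
3. If $j=0$, halt if $b$ is true and loop forever otherwise. If $j>0$, increment $t$ until bit $j$ is 1.

Whenever a bit is 1 in step 1, the alternative value 0 has already been evaluated, under the same earlier bits, and found not decisive. Hence, throughout step 2, $b$ is the value of the formula with its first $j$ variables fixed by $t$. The procedure is therefore correct, and $t$ stays below $2^n$ until the answer is found. By [16], it needs only logarithmic memory besides the residues of $t$. Its memory configurations are the control states of a residue program of polynomial size.

*The reduction.* We build block graphs $G_0,G_1$ whose slots are the control states. Slot $s$ at position $t+1$ represents the configuration $(s,t)$. Besides a sink, the blocks are as follows.

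- For each modulus $p$ of the program, and for $p=1$, there is a cycle of clock blocks $(p,a)$, $a\in\mathbb Z_p$, in which $(p,0)$ is initial.
- For each state $s$ that tests modulo $p$, and each $a\in\mathbb Z_p$, there are two blocks $(e,b)$, $b\in\{0,1\}$, of one color. They follow $(p,a)$, emit $b$ in slots $s$ and $\operatorname{next}(s,a)$, and lead to the sink.
- For each increment from $s$ to $s'$, there are two chains $(1,0)\to(e,b)\to(e^+,b)\to\text{sink}$. The two blocks $(e,b)$ share a color and emit $b$ in slot $s$. The two blocks $(e^+,b)$ share a color and emit $b$ in slot $s'$.
- Two blocks $(\mathrm{acc},b)$ of different colors follow $(1,0)$, emit $b$ in slot $s_{\rm acc}$, and lead to the sink.
- A further initial block is followed by two blocks $(\mathrm{start},b)$ of different colors. In $G_m$, they emit $b+m$ in slot $s_0$. They lead to the sink.

Call each pair of blocks or chains in the second and third items a *link*. The links that can be entered at position $t+1$ correspond exactly to the program steps that leave configurations with counter $t$. We show that $G_0\equiv_\infty G_1$ iff the program does not halt.

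$(\Rightarrow)$ By Theorem 4, there is a pattern-preserving bijection of paths. At each position, it induces a bijection of blocks that preserves colors and agreements. It therefore either fixes or swaps each occurrence of a link, and it treats two links alike if they emit in the same slot at the same position.

The start blocks are fixed, but emit opposite bits in the two graphs. So the link leaving $(s_0,0)$ is swapped, and hence so is every link along the computation. The acc blocks are fixed and emit the same bits in both graphs, so a link entering $s_{\rm acc}$ cannot be swapped. The program does not halt.

$(\Leftarrow)$ Put $\lambda(s,t)=0$ if the program halts from $(s,t)$, and $\lambda(s,t)=1$ otherwise. This value is constant along program steps. Also, $\lambda(s_0,0)=1$ and $\lambda(s_{\rm acc},t)=0$. Map the paths of $G_0$ to those of $G_1$ by swapping exactly the links that leave configurations with $\lambda=1$. Every bit emitted in slot $s$ at position $t+1$ then changes by $\lambda(s,t)$. All patterns are preserved. ∎

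**Corollary 1.** No algorithm computes, for every two plants that some sentence separates, the least number of quantifiers in a separating sentence.

*Proof.* Such an algorithm would decide $\equiv_3$. First test $\equiv_\infty$ by Theorem 5. If the test fails, compare the least number with 3. This contradicts Theorem 3. ∎

## VII. Concluding Discussions

Zhao, Yin and Li classify individual properties by the alternation depth of their sentences. For comparing plants, the number of quantifiers is also essential. When it is unbounded, alternation adds no separating power, and equivalence is PSPACE-complete. For a fixed prefix with at most one alternation, agreement is decidable in doubly exponential space, and the two-trace format already attains this bound. With the prefix $\exists\forall\exists$, decidability is lost. Thus one can decide whether a change of sensors is noticed by some observational sentence, but not whether it is noticed by one with three traces.

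Our lower bounds use observation alphabets that grow with the input, and formulae that cannot name observation symbols. We have not determined what happens for a fixed observation alphabet, or on the modified Kripke structure that [1] uses for opacity. The exact complexity for longer individual prefixes, such as $\exists\forall\forall$ and $\exists\forall\forall\exists$, is also left open.
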